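# Persegrams of Compositional Models Characterized: rational maximum likelihood estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper shows that a conditional independence model of strictly positive distributions, on any fixed finite state space, has a rational maximum likelihood estimator only if it is the model of a persegram, that is, a Bayesian network model. The independence assumption can be dropped for families of models closed under splitting the values of variables: if all members have such estimators, then a single persegram describes the family on all sufficiently large state spaces.

**Keywords:** Conditional independence, Compositional model, Bayesian network, Maximum likelihood degree.

## 1 Introduction

Compositional models assemble a multidimensional distribution from low-dimensional ones [9]. Jiroušek [10] described their structure by tables called *persegrams* and showed how to read conditional independence from them. These models have the same representation power as Bayesian networks [13]. Much of their usefulness comes from one fact: the best approximation of a distribution within the model, in Kullback–Leibler divergence, is obtained by composing its marginals. No iteration is needed. We ask whether any other independence model allows this, perhaps by a bracketed compositional expression [12] or by a formula of a different kind.

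Geiger, Meek and Sturmfels [6] proved that an undirected graphical model has a rational maximum likelihood estimator exactly when its graph is decomposable. Coons and Sullivant [1] settled the same question for two-way quasi-independence models. Huh [8], building on Kapranov [11], found the general algebraic form of a rational estimator, and Duarte, Marigliano and Sturmfels [2] developed it for discrete statistical models. That form admits many models other than Bayesian networks, and it does not say which lists of independence relations lead to it.

We answer this question for all lists, graphical or not, and all finite state spaces, working with strictly positive distributions. A rational estimator exists only for the model of a persegram (Theorem 2). If every variable has at least three values, the same is true of smooth estimators that compute each probability from the marginals of its own cell by an arbitrary function. Theorem 3 assumes no independence relations at all: on large enough state spaces, closure under splitting of values already forces a family with such estimators to come from a persegram. Theorem 4 bounds from below the algebraic degree of estimation in the remaining independence models, under a smoothness assumption and for prime power numbers of values. All three results use Theorem 1, a classification of the products of powers of marginals that always sum to one.

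## 2 Probabilistic compositional models

We consider variables $X_i$, $i\in N=\{1,\dots,n\}$, with finite sets of values $\mathbf X_i$. Except in Definition 5, we assume $|\mathbf X_i|\ge2$. Elements of $\mathbf X=\mathbf X_1\times\dots\times\mathbf X_n$ are called *cells*. The set of strictly positive distributions on $\mathbf X$ is $\Delta$, and $p_0$ is the uniform distribution. A *model* is a nonempty subset of $\Delta$. A *product distribution* is a member of $\Delta$ under which all the variables are independent.

The marginal of $\kappa$ for $S\subseteq N$ is $\kappa^{\downarrow S}$. We write $\kappa^{\downarrow S}(x)$ for its value at the projection $x^{\downarrow S}$ of a cell $x$. Entropy is denoted by $H$ and Kullback–Leibler divergence by $D$.

**Definition 1** The *composition* of positive distributions $\pi_1(K_1)$ and $\pi_2(K_2)$ is
$$\pi_1\triangleright\pi_2=\frac{\pi_1\,\pi_2}{\pi_2^{\downarrow K_1\cap K_2}}.$$
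Repeated compositions are evaluated from the left.

**Definition 2** Let $P=(K_1,\dots,K_m)$ be a sequence of sets covering $N$, and let $B_k=K_k\setminus(K_1\cup\dots\cup K_{k-1})$. Its *persegram*, also denoted by $P$, has a row for each variable and a column for each $K_k$. Column $k$ contains boxes in the rows $B_k$ and bullets in the rows $K_k\setminus B_k$. The *model of the persegram*, $\mathcal M_P$, consists of all $\pi_1\triangleright\dots\triangleright\pi_m$ with positive $\pi_k(K_k)$.

Composing the marginals of one distribution $\kappa$ gives
$$\Phi_P(\kappa)=\kappa^{\downarrow K_1}\triangleright\dots\triangleright\kappa^{\downarrow K_m}=\prod_{k=1}^m\frac{\kappa^{\downarrow K_k}}{\kappa^{\downarrow K_k\setminus B_k}}.\tag{1}$$

A member $\pi$ of $\mathcal M_P$ is a product of freely chosen conditionals of $X_{B_k}$ given $X_{K_k\setminus B_k}$. The log-likelihood $\sum_x\kappa(x)\log\pi(x)$ therefore splits into one term per column, and it is maximized by $\pi=\Phi_P(\kappa)$.

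We shall often use Gibbs' inequality in the following form. If $\kappa$ belongs to a model, it is the unique maximizer of its own log-likelihood over that model. In particular, $\mathcal M_P$ is the set of fixed points of $\Phi_P$.

**Example 1** The persegram

| | $K_1$ | $K_2$ | $K_3$ | $K_4$ |
|---|:-:|:-:|:-:|:-:|
| $X_1$ | ■ | | • | |
| $X_2$ | | ■ | • | |
| $X_3$ | | | ■ | • |
| $X_4$ | | | | ■ |

gives
$$\Phi_P(\kappa)=\frac{\kappa^{\downarrow1}\kappa^{\downarrow2}\kappa^{\downarrow123}\kappa^{\downarrow34}}{\kappa^{\downarrow12}\kappa^{\downarrow3}}.$$
Variable $X_4$ occurs in no denominator. The next proof shows that such a variable exists in every formula of this type that sums to one.

## 3 Explicit models

Given real numbers $c_S$ for $\emptyset\ne S\subseteq N$, put
$$F_\kappa(x)=\prod_{S\neq\emptyset}\kappa^{\downarrow S}(x)^{c_S}.\tag{2}$$

**Theorem 1** *The equality $\sum_xF_\kappa(x)=1$ holds for all $\kappa\in\Delta$ if and only if there is a persegram $P$ such that, for all nonempty $S$,*
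$$c_S=|\{k:K_k=S\}|-|\{k:K_k\setminus B_k=S\}|.$$
*In that case $F_\kappa=\Phi_P(\kappa)$.*

**Proof** Sufficiency follows from (1). We prove necessity by induction on $n$, the case $n=0$ being trivial. Call a set $S$ *negative* if $c_S<0$.

**Step A.** We show that $d_i=\sum_{S\ni i}c_S$ equals $1$ for every $i$. For product distributions the hypothesis reads
$$\prod_i\sum_{a\in\mathbf X_i}\kappa^{\downarrow i}(a)^{d_i}=1.$$
Each factor must be constant, which forces $d_i\in\{0,1\}$. The factor equals $|\mathbf X_i|$ if $d_i=0$ and equals $1$ if $d_i=1$. Hence all $d_i=1$.

**Step B.** We show that some variable belongs to no negative set. Assume the contrary.

Denote one value of each variable by $0$, and let $B(x)=\{i:x_i\ne0\}$. For complex numbers $y_T$, $T\subseteq N$, with $y_\emptyset=1$, define a complex table $\kappa$ by the case $S=N$ of
$$\kappa^{\downarrow S}(x)=\prod_{i\in S\cap B(x)}\frac1{|\mathbf X_i|-1}\sum_{S\setminus B(x)\subseteq T\subseteq S}(-1)^{|T\cap B(x)|}\,y_T.\tag{3}$$
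Summing out one variable at a time gives (3) for all $S$, including total mass one.

The table belongs to $\Delta$ for all real $y$ near the point $y_T=\prod_{i\in T}|\mathbf X_i|^{-1}$. The set of complex $y$ for which no marginal value vanishes is a complement of hyperplanes, so it is connected. The identity $\sum_xF_\kappa(x)=1$ continues analytically along every path in this set. At each of its points we thus obtain complex numbers $z_x$ with
$$\sum_xz_x=1,\qquad |z_x|=\prod_S|\kappa^{\downarrow S}(x)|^{c_S}.\tag{4}$$

Put $w_T=|T|$ for negative $T$, and $w_T=0$ otherwise. Take $y_T=a_Tt^{w_T}$, where the $a_T$ are distinct powers of two and $a_\emptyset=1$. No signed sum of distinct $a_T$ vanishes. So, as $t\to0^+$, the value $|\kappa^{\downarrow S}(x)|$ has exact order $t^\mu$, where
$$\mu=\min\{w_T:S\setminus B(x)\subseteq T\subseteq S\}.$$
There are three cases.

- If $S$ is not negative, then $\mu=0$.
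- If $S$ is negative and disjoint from $B(x)$, then $\mu=|S|$.
- If $S$ is negative and meets $B(x)$, then $\mu\le|S\setminus B(x)|<|S|$.

For the cell $x=(0,\dots,0)$, the number $|z_x|$ therefore has exact order $t^{-e}$, with $e=\sum_{S\text{ negative}}|c_S||S|>0$. For every other cell, $B(x)$ meets a negative set by our assumption, so $|z_x|=o(t^{-e})$. This contradicts (4).

**Step C.** Let $i$ belong to no negative set. For nonempty $T\subseteq N\setminus\{i\}$ put $c'_T=c_T+c_{T\cup\{i\}}$, and let $F'$ be the corresponding product (2). Taking $X_i$ independent of the other variables shows that $F'$ always sums to one.

The exponents $c_S$ with $S\ni i$ are nonnegative and sum to one. The inequality between the geometric and arithmetic means gives
$$F_\kappa=F'_\kappa\prod_{S\ni i}\left(\frac{\kappa^{\downarrow S}}{\kappa^{\downarrow S\setminus\{i\}}}\right)^{c_S}\le F'_\kappa\sum_{S\ni i}c_S\,\frac{\kappa^{\downarrow S}}{\kappa^{\downarrow S\setminus\{i\}}}.$$
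Both sides sum to one, so equality holds in every cell. Hence the conditionals of $X_i$ that occur with $c_S>0$ coincide for every $\kappa$.

Conditionals given two different sets do not always coincide. To see this, choose $j$ in just one of the sets, make $X_i$ and $X_j$ dependent, and keep the other variables independent. Thus exactly one set $S\ni i$ has a nonzero exponent, and that exponent is $1$. Append $S$ as a last column to the persegram for $c'$ given by induction. □

**Corollary** *Let $\mathcal M$ be any model closed in $\Delta$. Real coefficients $b_S$ with*
$$\min_{\pi\in\mathcal M}D(\kappa\|\pi)=\sum_{S\neq\emptyset}b_SH(\kappa^{\downarrow S})\qquad\text{for all }\kappa\in\Delta$$
*exist if and only if $\mathcal M$ is the model of a persegram.*

**Proof** For $\mathcal M_P$ the formula follows from (1). Conversely, put $c_N=b_N+1$, and $c_S=b_S$ for $S\ne N$. The maximal log-likelihood is then
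$$\Lambda(\kappa)=\sum_x\kappa(x)\log F_\kappa(x).$$
It is attained at some $\pi$, because $\mathcal M$ is closed in $\Delta$ and the log-likelihood tends to $-\infty$ at the boundary.

The function $\kappa'\mapsto\Lambda(\kappa')-\sum_x\kappa'(x)\log\pi(x)$ is nonnegative and vanishes at $\kappa$. Differentiating there shows that $\log F_\kappa-\log\pi$ is constant in $x$. Averaging under $\kappa$ shows that the constant is zero.

So $F_\kappa=\pi$, and Theorem 1 gives $F=\Phi_P$ for some $P$. Both $\mathcal M$ and $\mathcal M_P$ are the set of fixed points of this map. □

Thus the exact scoring of Bayesian networks by marginal entropies, which underlies the use of standard imsets in learning [15], extends to no other closed model.

**Definition 3** Let $U$ be a convex open subset of $\Delta$ containing $p_0$. If $U$ is not mentioned, it is $\Delta$. An *estimator* of $\mathcal M$ on $U$ is a smooth map $\Phi:U\to\mathcal M$ such that $\Phi(\kappa)$ maximizes $\sum_x\kappa(x)\log\pi(x)$ over $\pi\in\mathcal M$. The estimator is

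1. *rational* if each coordinate $\Phi_x$ agrees, on a dense open set, with a quotient of polynomials in the values of $\kappa$;
2. *cellwise* if each $\Phi_x(\kappa)$ depends only on the numbers $\kappa^{\downarrow S}(x)$, $S\subseteq N$.

It is *explicit* if it is rational, or if it is cellwise and all $|\mathbf X_i|\ge3$.

The function in condition 2 is arbitrary and may vary with $x$. The map $\Phi_P$ is both rational and cellwise.

**Definition 4** An *independence model* is the set of all members of $\Delta$ that satisfy a given list of relations $X_I\perp\!\!\!\perp X_J\mid X_L$, each with disjoint $I,J,L$. Such a relation *excludes* a set $A$ if $A\subseteq I\cup J\cup L$ and $A$ meets both $I$ and $J$. The family of nonempty sets excluded by no listed relation is denoted by $\mathcal A$.

For Bayesian networks, the indicator of $\mathcal A$ is the characteristic imset of [7]. For any family $\mathcal A$ we put
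$$c_S=\sum_{A\in\mathcal A,\ A\supseteq S}(-1)^{|A\setminus S|}.\tag{5}$$
We can now state the main result. It is proved in the appendix, together with Theorems 3 and 4.

**Theorem 2** *An independence model on a fixed state space has an explicit estimator if and only if it is the model of a persegram. The estimator is then the product (2) with the exponents (5).*

**Remark** Every finite expression built from $\kappa$ by composition, marginalization, products and quotients is rational. This includes all bracketings, repeated use of the same marginal, and any fixed number of steps of iterative proportional fitting. None of these gives the maximum likelihood estimate for all $\kappa$ in an independence model without a persegram.

**Example 2** For the list $X_1\perp\!\!\!\perp X_2$, $X_1\perp\!\!\!\perp X_3$, the excluded sets are $\{1,2\}$ and $\{1,3\}$. The only candidate for an explicit estimator is
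$$\frac{\kappa^{\downarrow123}(\kappa^{\downarrow1})^2\,\kappa^{\downarrow2}\kappa^{\downarrow3}}{\kappa^{\downarrow12}\kappa^{\downarrow13}}.$$
Every variable occurs in its denominator. By Step B it does not always sum to one, so the model has no explicit estimator on any state space.

**Example 3** Let three variables be binary. Consider the distributions under which $X_1\perp\!\!\!\perp X_2$, and the conditional of $X_3$ depends only on $X_1+X_2$ modulo $2$. This model contains all product distributions, is invariant under relabelling of values, and has a rational estimator. It has dimension four. In the persegram models of that dimension one variable is independent of the other two, which is not the case here. So the assumption of an independence model cannot simply be omitted from Theorem 2.

**Remark** For binary variables the numbers $\kappa^{\downarrow S}(x)$ at one cell determine $\kappa$, so every estimator is cellwise. This is why Definition 3 asks for three values.

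The parity in Example 3 is tied to one particular state space. The next definition describes model classes that remain valid when values are subdivided.

**Definition 5** Let $g_i:\mathbf X_i'\to\mathbf X_i$ be surjections, and write $g$ for their product. Let $w_i$ be positive functions on $\mathbf X_i'$ that sum to one on each fibre of $g_i$. The distribution
$$\kappa'(x')=\kappa(g(x'))\prod_iw_i(x'_i)$$
is a *refinement* of $\kappa$.

A *family of models* assigns a model $\mathcal M(\mathbf X)$ to every choice of nonempty finite sets $\mathbf X_i$, with $N$ fixed. It is *closed under refinement* if all refinements of its members belong to it.

Composition and marginalization commute with refinement. Every compositional expression therefore generates such a family, whatever brackets, repetitions or hidden variables it contains. Other examples are the marginal models of Bayesian networks, mixtures of a fixed number of product distributions, and hierarchical log-linear models containing all main effects.

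**Theorem 3** *Let a family of models be closed under refinement. Suppose that $\mathcal M(\mathbf X)$ has an explicit estimator whenever all $|\mathbf X_i|\ge3$. Then there are a persegram $P$ and an integer $r$ such that $\mathcal M(\mathbf X)=\mathcal M_P$ whenever all $|\mathbf X_i|\ge r$.*

**Remark** The threshold is needed. Take all of $\Delta$ when every variable has at least $r$ values, and only the product distributions otherwise. This family satisfies the assumptions.

It remains to ask how far other independence models are from having a rational estimator. Consider the complex tables with nonzero entries and sum one that satisfy the polynomial equations of the listed relations. If the model is a smooth manifold near $p_0$, exactly one irreducible component $Z$ of this variety passes through $p_0$; this is shown in the appendix. The *maximum likelihood degree* of $Z$ is the number of critical points of $\sum_xu_x\log\pi(x)$ on the smooth part of $Z$, for generic complex $u$.

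**Theorem 4** *Let an independence model be a smooth manifold near $p_0$, and let all $|\mathbf X_i|$ be powers of one prime $\ell$. Then the maximum likelihood degree of $Z$ is congruent to $1$ modulo $\ell$. It is at least $\ell+1$ unless the model coincides near $p_0$ with the model of a persegram.*

For instance, the binary undirected four-cycle has degree $13$ [6], which is odd as the theorem requires.

## 4 Conclusions

Among independence models of positive finite distributions, the models of persegrams are exactly those with a rational maximum likelihood estimator. Whenever such an estimator exists, it is a composition of marginals from left to right. On large state spaces, the same models are singled out among all families closed under refinement.

The results concern one formula valid for all data. They do not classify models whose estimate is chosen among several formulas. They also leave open which estimates can be expressed by radicals that are not cellwise; Theorem 4 bounds only their degree.

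## Appendix: Proofs of Theorems 2–4

For $p\in\mathcal M$, let $T_p$ be the set of *scores* $\frac d{dt}\log p_t|_{t=0}$ of smooth curves $p_t$ in $\mathcal M$ with $p_0$ replaced by $p$ as the starting point. Scores are functions on $\mathbf X$ with mean zero under $p$.

If $p$ is a product distribution, we use the orthogonal decomposition of [3],
$$L^2(p)=\bigoplus_{A\subseteq N}V_A(p).$$
Here $V_A(p)$ is spanned by the products $\prod_{i\in A}f_i(x_i)$ of functions with mean zero. Let $\Pi_A$ be the projection onto $V_A(p)$, and let $E_S$ be conditional expectation given $X_S$. Then
$$E_S=\sum_{A\subseteq S}\Pi_A,\qquad \Pi_A=\sum_{S\subseteq A}(-1)^{|A\setminus S|}E_S.$$
Evans [4] used these spaces at the uniform distribution to study marginal models.

We extend an estimator to the cone over $U$ by $\Phi(u)=\Phi(u/\sum_xu_x)$, and put
$$G_{xy}(u)=\frac{\partial\log\Phi_x}{\partial u_y}(u).$$

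**Lemma 1** *The matrix $G(u)$ is symmetric. For $p\in\mathcal M\cap U$, the set $T_p$ is a linear space, and the operator*
$$(Q_pf)(x)=\sum_yG_{xy}(p)\,p(y)f(y)$$
*is the orthogonal projection of $L^2(p)$ onto it. The dimension of $T_p$ is locally constant.*

**Proof** For fixed $u$, the function $u'\mapsto\sum_xu_x\log\Phi_x(u')$ is maximal at $u'=u$. Hence the gradient of $\sum_xu_x\log\Phi_x(u)$ is $\log\Phi(u)$, and $G$ is its Hessian. So $G$ is symmetric and $Q_p$ is self-adjoint.

By Gibbs' inequality, $\Phi$ fixes $\mathcal M\cap U$. The function $Q_pf$ is the score of the curve $\Phi(p(1+tf))$, so it lies in $T_p$. If $f$ is the score of a curve $p_t$ in $\mathcal M$, differentiating $\Phi(p_t)=p_t$ gives $Q_pf=f$. Finally, $\dim T_p$ is the trace of $Q_p$, which is continuous in $p$. □

The next lemma allows us to recover a rational estimator from its derivatives at product distributions alone.

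**Lemma 2** *Let $F_1,\dots,F_s$ be nonzero, pairwise non-proportional real forms, each linear in every one of the vector variables $z_1,\dots,z_n$. Then $1/F_1,\dots,1/F_s$ are linearly independent over $\mathbb R$.*

**Proof** We use induction on $n$. For $n=0$ the forms are constants, so $s\le1$.

For $n\geq1$, write $F_j=f_jg_j$, where $f_j$ is the irreducible factor involving $z_1$. Factors of a multihomogeneous polynomial are multihomogeneous. So $f_j$ is multilinear in some of the vector variables, and $g_j$ is multilinear in the rest. Normalize the factors so that proportional $f_j$ are equal.

A relation $\sum_j\alpha_j/F_j=0$ becomes
$$\sum_f\frac{R_f}f=0,\qquad R_f=\sum_{j:f_j=f}\frac{\alpha_j}{g_j}.$$
No $R_f$ involves $z_1$. If $R_f\ne0$, then $R_f/f$ has a pole along $f$ that no other term has. Hence every $R_f$ is zero.

The $g_j$ occurring in one $R_f$ are pairwise non-proportional multilinear forms in the same smaller set of vector variables. By induction all $\alpha_j=0$. □

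**Lemma 3** *Let $\Phi$ be an explicit estimator of $\mathcal M$ on $U$. Suppose that $\mathcal M$ contains all product distributions, and that for one family $\mathcal A$*
$$T_p=\bigoplus_{A\in\mathcal A}V_A(p)\qquad\text{for all product distributions }p\in U.\tag{6}$$
*Then the exponents (5) are those of a persegram $P$, we have $\Phi=\Phi_P$ on $U$, and $\mathcal M\cap U=\mathcal M_P\cap U$.*

**Proof** Let $e_{S,a}\in\mathbb R^{\mathbf X}$ be the indicator of the cells whose projection to $S$ is $a$. Using (5) also for $S=\emptyset$, define
$$G^0(u)=\sum_{S\subseteq N}c_S\sum_{a}\frac{e_{S,a}e_{S,a}^{\mathsf T}}{\langle e_{S,a},u\rangle}.$$
At a product distribution $p\in U$, Lemma 1 and (6) give
$$Q_p=\sum_{A\in\mathcal A}\Pi_A=\sum_Sc_SE_S.$$
This says that $G(p)=G^0(p)$. Both matrices are homogeneous of degree $-1$, so they agree at all positive multiples of such $p$. Steps A and B show that they agree on the whole cone.

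**Step A: $\Phi$ is rational.** We first rederive the form found in [8, 11]; see also [2]. Write
$$\Phi_x=\lambda_x\prod_jf_j^{h_j(x)},$$
with pairwise non-proportional irreducible homogeneous real polynomials $f_j$ and nonzero integer vectors $h_j$. Symmetry of $G$ means
$$\sum_j\frac{h_j(x)\,\partial_yf_j-h_j(y)\,\partial_xf_j}{f_j}=0.$$
After clearing denominators, each $f_j$ must divide its own numerator. That numerator has smaller degree, so it is zero.

The gradient of $f_j$ is thus everywhere a multiple of $h_j$, and $f_j$ is a polynomial in $\langle h_j,u\rangle$. Being homogeneous and irreducible, it is a constant multiple of this form. Consequently
$$G(u)=\sum_j\frac{h_jh_j^{\mathsf T}}{\langle h_j,u\rangle}.$$

Collecting proportional denominators, we obtain
$$G(u)-G^0(u)=\sum_k\frac{C_k}{\langle v_k,u\rangle},$$
with constant matrices $C_k$ and pairwise non-proportional vectors $v_k$. Substitute $u=z_1\otimes\dots\otimes z_n$. Such tables span $\mathbb R^{\mathbf X}$, so the denominators become nonzero, pairwise non-proportional multilinear forms. The sum vanishes on a nonempty open set of $(z_1,\dots,z_n)$. By Lemma 2, all $C_k=0$.

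**Step B: $\Phi$ is cellwise and all $|\mathbf X_i|\ge3$.** For a cell $x$, let $W_x$ be the span of the linearly independent vectors $e_{S,x^{\downarrow S}}$, $S\subseteq N$. Put $m_S=\langle e_{S,x^{\downarrow S}},u\rangle$. Then $\log\Phi_x=\psi_x((m_S)_S)$ for a smooth function $\psi_x$ on a convex open set.

Write $\gamma_{S,x}=\partial\psi_x/\partial m_S$ and $\Gamma(x,A)=\sum_{S\subseteq A}\gamma_{S,x}$. If cells $x$ and $y$ agree exactly on $A$, then $G_{xy}=\Gamma(x,A)$.

Suppose that $x$ and $x'$ agree on $A$. Since each variable has at least three values, some $y$ agrees with both on $A$ and differs from both at every other coordinate. Symmetry of $G$ gives
$$\Gamma(x,A)=\Gamma(y,A)=\Gamma(x',A).$$
By Möbius inversion, $\gamma_{S,x}=\gamma_{S,x'}$ whenever $x$ and $x'$ agree on $S$.

Choose $x'$ that agrees with $x$ exactly on $S$. The gradient of $\gamma_{S,x}$ with respect to $u$ lies in $W_x\cap W_{x'}$. The space $W_x$ is the tensor product of the spaces $\operatorname{span}(1,\delta_{x_i})$. For $x_i\ne x'_i$, two such factors intersect only in the constants, again because $|\mathbf X_i|\ge3$. So $W_x\cap W_{x'}$ is spanned by the vectors $e_{T,x^{\downarrow T}}$ with $T\subseteq S$.

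It follows that $\partial^2\psi_x/\partial m_S\partial m_T=0$ unless $T\subseteq S$. By symmetry of second derivatives, it vanishes unless $T=S$. Thus $\gamma_{S,x}$ is a function of $m_S$ alone.

On the multiples of $p_0$ we know that $G=G^0$, so $\gamma_{S,x}=c_S/m_S$ there. On these multiples $m_S$ takes every positive value. Hence $G=G^0$ everywhere.

**Step C.** In either case, $\log\Phi_x$ and $\sum_Sc_S\log u^{\downarrow S}(x)$ have the same gradient. So $\Phi_x(\kappa)=\lambda'_xF_\kappa(x)$ on $U$, with constants $\lambda'_x$.

The family $\mathcal A$ contains all singletons, because $\mathcal M$ contains all product distributions. By (5), $\sum_{S\ni i}c_S=1$ for every $i$. Therefore $F_{p_0}=p_0=\Phi(p_0)$, and all $\lambda'_x=1$.

So $F_\kappa$ sums to one on $U$, and by analyticity on all of $\Delta$. Theorem 1 gives $\Phi=\Phi_P$. Both $\mathcal M\cap U$ and $\mathcal M_P\cap U$ consist of the fixed points of this map in $U$. □

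**Lemma 4** *Consider an independence model and a product distribution $p$. The linearized equations of the model at $p$ have the solution space $\bigoplus_{A\in\mathcal A}V_A(p)$. The set $T_p$ lies in this space and contains each of its summands.*

**Proof** A listed relation is the equation
$$\kappa^{\downarrow I\cup J\cup L}\,\kappa^{\downarrow L}=\kappa^{\downarrow I\cup L}\,\kappa^{\downarrow J\cup L}.$$
Its linearization at $p$, in terms of a score $f$, is
$$(E_{I\cup J\cup L}+E_L-E_{I\cup L}-E_{J\cup L})f=0.$$
The operator on the left is the sum of $\Pi_A$ over the sets $A$ excluded by the relation. Normalization adds the equation $\Pi_\emptyset f=0$. This gives the solution space, which contains $T_p$.

Now let $A\in\mathcal A$ and $f\in V_A(p)$. Consider $p(1+tf)$ for small $t$, and any listed relation. If $A\not\subseteq I\cup J\cup L$, the marginal for $I\cup J\cup L$ is that of $p$. Otherwise $A$ is disjoint from $I$ or from $J$, and that group is independent of all the other variables. In both cases the relation holds, so $f\in T_p$. □

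**Proof of Theorem 2.** A persegram model has the rational estimator $\Phi_P$. Conversely, an independence model contains all product distributions. If it has an explicit estimator, $T_p$ is a linear space by Lemma 1, so Lemma 4 gives (6). Apply Lemma 3 with $U=\Delta$. □

**Proof of Theorem 3.** Every product distribution is a refinement of the unique distribution on a one-cell space, so it belongs to the family. From now on we consider only spaces with all $|\mathbf X_i|\ge3$.

Let $p'$ refine a product distribution $p$ through $g$. The injective map $f\mapsto f\circ g$ sends $T_p$ into $T_{p'}$, and sends $V_A(p)$ into $V_A(p')$.

Permutations of values are refinements. So $T_{p_0}$, a linear space by Lemma 1, is invariant under the product of the symmetric groups of the $\mathbf X_i$. The spaces $V_A(p_0)$ are irreducible and pairwise non-isomorphic representations of this group. Hence
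$$T_{p_0}=\bigoplus_{A\in\mathcal A(\mathbf X)}V_A(p_0)$$
for some family $\mathcal A(\mathbf X)$. Let $\mathcal A$ be the union of these families over all $\mathbf X$. We verify (6) for large spaces in three steps.

**Step A.** If $p$ is a product distribution with rational values, some uniform distribution refines it. Therefore
$$T_p\subseteq\bigoplus_{A\in\mathcal A}V_A(p).\tag{7}$$
Equivalently, $\Pi_AQ_p=0$ for $A\notin\mathcal A$. By continuity, (7) holds for every product distribution on every space considered.

**Step B.** For each $A\in\mathcal A$, choose a space with $A\in\mathcal A(\mathbf X)$. Let $r$ be a common multiple of all numbers of values in these finitely many spaces, and put $\mathbf X^0=\{1,\dots,r\}^n$.

The uniform distribution on $\mathbf X^0$ refines the uniform distribution on each chosen space. Thus $\mathcal A(\mathbf X^0)=\mathcal A$, and (7) is an equality at $p_0$. The product distributions form a connected set, and both sides of (7) have locally constant dimension. So equality holds at all product distributions on $\mathbf X^0$.

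**Step C.** Let all $|\mathbf X_i|\ge r$, let $p$ be a product distribution on $\mathbf X$, and let $A\in\mathcal A$. The space $V_A(p)$ is spanned by the functions
$$f(x)=\prod_{i\in A}\bigl(\mathbf 1[x_i=a_i]-p^{\downarrow i}(a_i)\bigr).$$
Given $f$, choose surjections $g_i:\mathbf X_i\to\{1,\dots,r\}$ such that $a_i$ is alone in its fibre for each $i\in A$. Then $p$ refines its image $\bar p$, which is a product distribution on $\mathbf X^0$. Moreover, $f=\bar f\circ g$ with $\bar f\in V_A(\bar p)$. By Step B, $\bar f\in T_{\bar p}$, so $f\in T_p$.

This proves (6), and Lemma 3 applies. The exponents (5) depend only on $\mathcal A$, so one persegram serves for all these spaces. □

**Proof of Theorem 4.** The model is a manifold near $p_0$, so by Lemma 4 its dimension there is
$$d=\sum_{A\in\mathcal A}\prod_{i\in A}(|\mathbf X_i|-1).$$
The complex variety therefore has local dimension at least $d$ at $p_0$. By the same lemma, its Zariski tangent space has dimension $d$. So it is smooth at $p_0$, and $p_0$ lies on a unique component $Z$, of dimension $d$. Near $p_0$, the model is the analytic manifold of real points of $Z$.

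We use the following published result [5, 14]. For an irreducible closed subvariety $Z$ of a complex torus, of dimension $d$, the maximum likelihood degree equals
$$(-1)^d\sum_{k\in\mathbb Z}k\,\chi_c\bigl(\{z\in Z:\operatorname{Eu}_Z(z)=k\}\bigr).\tag{8}$$
Here $\chi_c$ is the Euler characteristic with compact supports, and $\operatorname{Eu}_Z$ is the local Euler obstruction. The latter is a constructible integer function, invariant under automorphisms of $Z$ and equal to $1$ at smooth points.

Let the $\ell$-group $\prod_i\mathbb Z/|\mathbf X_i|\mathbb Z$ act by cyclic shifts of values. It preserves the equations and fixes $p_0$, so it preserves $Z$. It is transitive on cells, so $p_0$ is its only fixed table with sum one.

Remove $p_0$ from $Z$, and partition the rest according to the value of $\operatorname{Eu}_Z$ and the stabilizer. Each part is a covering of its quotient, of degree a positive power of $\ell$. Its Euler characteristic is thus divisible by $\ell$. The sum in (8) is therefore congruent to $\operatorname{Eu}_Z(p_0)=1$. If $\ell$ is odd, then $d$ is even; if $\ell=2$, the sign is irrelevant. This proves the congruence.

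Suppose finally that the degree is one. For $\kappa$ near $p_0$, a maximizer $\pi$ of the log-likelihood exists, since the model is closed in $\Delta$. It lies near $p_0$, because $D(\kappa\|\pi)\le D(\kappa\|p_0)$. At $\kappa=\pi=p_0$, the Hessian of the log-likelihood on the model is negative definite. By the implicit function theorem, the maximizer is unique and analytic in $\kappa$ on a convex neighbourhood $U$ of $p_0$.

This maximizer is a critical point on the smooth part of $Z$. For generic data there is only one such point, so it is a rational function of the data. We have obtained a rational estimator on $U$. Lemmas 4 and 3 now give $\mathcal M\cap U=\mathcal M_P\cap U$ for some persegram $P$. In every other case the degree is a nonnegative integer congruent to $1$ and different from $1$, so it is at least $\ell+1$. □
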